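# The Exact Rate–Distortion Function of Random Features Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks are now routinely stored with one or two bits per weight, but the smallest error achievable at such rates is known only for linear maps. We determine it for Random Features models in the proportional regime. The encoder sees all the weights and the decoder may output any function, so the result covers quantization, pruning, low-rank approximation and distillation at once. We give an exact formula for the optimal error at every positive rate and for every bounded input covariance.

The formula holds for one hidden layer with any odd activation. It holds at every depth when the inner activations are odd and have no linear Hermite component. When the first hidden layer is wide, it also covers one hidden layer with an arbitrary activation and two hidden layers with arbitrary odd activations. For one hidden layer and isotropic inputs, the optimal allocation never gives a neuron between $0$ and $1.37$ bits per weight. With an average budget of one bit, it discards more than a quarter of the nonlinear units. The main tool is a Gaussian Equivalence theorem that holds simultaneously for all pairs of typical networks, however they depend on each other.

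## 1 Introduction

The memory needed to store a large network often decides where it can be deployed. Post-training methods such as GPTQ (Frantar et al., 2022) reduce it to a few bits per weight, and BitNet (Wang et al., 2023) reaches a single bit. Pruning and distillation compete for the same budget. To judge any of these methods, one needs to know how well the best possible description of a given length reproduces the network.

Akhtiamov, Ghane and Hassibi (2025) proposed the Random Features model as a test case for this trade-off. Their theorem states that Gaussian and one-bit hidden weights lead to the same asymptotic test error. In that comparison the labels are generated by the same hidden weights that the learner uses, so quantizing the learner also changes the target. Here we hold the target fixed and ask how much of it survives compression to $b$ bits per weight.

This is a rate–distortion problem whose source is a random function. The difficulty is the lower bound. A code need not approximate any weight: it may merge neurons, relabel them, or describe an unrelated function that happens to be close. At one bit per weight the errors are of order one, so a Taylor expansion in the weights does not apply either. We make three contributions.

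1. **The exact limit of compression.** We express the optimal error, at every rate, as an optimization over bit allocations involving only scalar random variables (Theorems 1 and 2).
2. **The optimal use of one bit.** For one hidden layer the optimization reduces to a scalar equation. Its solution drops some neurons and stores the others with at least $1.37$ bits per weight (Corollary 1).
3. **Gaussian Equivalence for pairs of networks.** The inner product of two typical deep networks is given by an explicit matrix recursion, uniformly over the pair (Theorem 3).

Section 2 sets up the problem and Section 3 reviews earlier work. Section 4 states the results, Section 5 explains the method, and Section 6 gives examples. The proofs are in the appendices.

## 2 Preliminaries

Logarithms are in base 2. For a matrix $X$, we write $\|X\|$ for the operator norm and $\|X\|_{\max}$ for the largest absolute entry. The matrix $F[X]$ is obtained by applying the function $F$ to each entry.

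### 2.1 Hermite Expansions

Each activation $\phi_\ell$ is continuous, grows at most polynomially, and satisfies $\mathbb E\phi_\ell(g)^2=1$ for $g\sim\mathcal N(0,1)$. Write $\phi_\ell=\sum_k c_{\ell,k}\mathrm{He}_k/\sqrt{k!}$ and set
$$\mu_\ell=c_{\ell,1},\qquad \psi_\ell=\sum_{k\ge3}c_{\ell,k}\frac{\mathrm{He}_k}{\sqrt{k!}},\qquad F_\ell(t)=\sum_{k\ge3}c_{\ell,k}^2t^k .$$
If $g,g'$ are standard Gaussians with correlation $t$, then $\mathbb E\psi_\ell(g)\psi_\ell(g')=F_\ell(t)$. An odd activation has the form $\phi_\ell(s)=\mu_\ell s+\psi_\ell(s)$.

### 2.2 Problem Setting

- **Inputs.** We take $x\sim\mathcal N(0,\Sigma)$ in $\mathbb R^d$, with $\operatorname{Tr}\Sigma=d$ and $\|\Sigma\|=O(1)$. The empirical law of the eigenvalues $\sigma_1,\dots,\sigma_d$ converges to a law $\nu$. Preactivations are then of order one. (Akhtiamov et al. use inputs smaller by a factor $\sqrt d$.)
- **Model.** Let $d_0=d$, $x^{(0)}=x$ and
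$$h^{(\ell)}=W_\ell x^{(\ell-1)},\qquad x^{(\ell)}=\phi_\ell(h^{(\ell)}),\qquad f(x)=a^\top x^{(L)} .$$
The entries of $W_\ell\in\mathbb R^{d_\ell\times d_{\ell-1}}$ are $\mathcal N(0,1/d_{\ell-1})$, those of $a$ are $\mathcal N(0,1/d_L)$, and all are independent. By rotation invariance we take $\Sigma$ diagonal.
- **Scaling.** The depth $L$ is fixed, $d\to\infty$, and $d_\ell/d\to\gamma_\ell\in(0,\infty)$. There are $n=\sum_\ell d_\ell d_{\ell-1}$ hidden weights. Layer $\ell$ holds a fraction $p_\ell=\lim d_\ell d_{\ell-1}/n$ of them.
- **Compression.** A code with $b$ bits per weight is any set $\mathcal C$ of at most $2^{bn}$ square-integrable functions of $x$.
- **Performance metric.** With $\|f\|^2=\mathbb E_xf(x)^2$, the optimal error is
$$D_d(b)=\inf_{|\mathcal C|\le2^{bn}}\ \mathbb E\min_{\hat f\in\mathcal C}\|f-\hat f\|^2 .$$

The expectation is over the weights. Since $\mathbb E\|f\|^2\to1$, the zero function has error $1$.

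### 2.3 Bit Allocations

Let $\sigma\sim\nu$, let $A_1,\dots,A_L$ be squares of standard Gaussians, and let $U_0,\dots,U_L$ be uniform on $[0,1]$, all independent. Call $T_0=(\sigma,U_0)$ the *type* of an input coordinate and $T_\ell=(A_\ell,U_\ell)$ the type of a neuron in layer $\ell$. The variable $A_\ell$ represents the squared coefficient of the neuron in the output. The variable $U_\ell$ allows otherwise identical neurons to be treated differently.

**Definition 1.** An *allocation* $\beta$ is a family of measurable functions $\beta_\ell(T_\ell,T_{\ell-1})\ge0$. Starting from $\kappa_0=\sigma$, it determines
$$q_\ell=\lambda_\ell+\mathbb E\big[\kappa_{\ell-1}\,(1-4^{-\beta_\ell})\,\big|\,T_\ell\big],\qquad \kappa_\ell=F_\ell(q_\ell),\tag{1}$$
where $\lambda_2=\mu_1^2$ and $\lambda_\ell=0$ for $\ell\ne2$. Let $\omega_L=1$, let $\omega_{L-1}=\mu_L^2$ if $L\ge2$, and let $\omega_\ell=0$ for $1\le\ell\le L-2$. Define
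$$\mathcal D(b)=\inf\Big\{\sum_{\ell=1}^L\omega_\ell\,\mathbb E\big[A_\ell\,(F_\ell(1)-\kappa_\ell)\big]\ :\ \sum_{\ell=1}^Lp_\ell\,\mathbb E\beta_\ell\le b\Big\}.\tag{2}$$

We call the two sums in (2) the *error* and the *rate* of $\beta$. One should read $\beta_\ell$ as the number of bits spent on a weight. Then $q_\ell$ and $\kappa_\ell$ are the recoverable parts of the variance of a preactivation and of its nonlinear output.

## 3 Related Works

Gao et al. (2019) posed model compression as a rate–distortion problem and solved it for linear models. They also showed that a quadratic surrogate selects the best compressor in a given class for a single ReLU unit. Isik et al. (2022) bounded the output error by an $\ell_1$ error in the weights and showed that pruning is optimal for this proxy when the weights are Laplacian. In our setting the weights are Gaussian, the distortion is the output error itself, and the gap in optimal bit-widths comes from the nonlinearity.

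Ordentlich and Polyanskiy (2024) and Lifar et al. (2026) studied the limits of quantizing a matrix product and a linear layer. Grohs et al. (2020) obtained optimal compression exponents for smoothness classes and related them to quantized networks. Tarawneh (2026) gave a first-order theory of how the precision needed by specific quantizers depends on depth. We know of no published exact rate–distortion function for a nonlinear network with extensively many neurons.

Gaussian Equivalence for Random Features was proved by Hu and Lu (2022) for one hidden layer. Bosch et al. (2023) and Schröder et al. (2023) treated deep models, and Akhtiamov et al. (2025) considered one-bit weights. Those arguments use independence of the weights across layers. Our lower bound involves two networks coupled through an arbitrary encoder, and the pair has no such independence.

The closest picture comes from the statistical physics of Bayes-optimal learning (Cui et al., 2023; Barbier et al., 2025). The replica analysis of Barbier et al. distinguishes Hermite degrees up to two from the higher degrees, which are learned only by recovering individual neurons. The same distinction drives our proofs.

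## 4 Main Results

**Theorem 1.** *Suppose that the activations are odd and that $\mu_1=\dots=\mu_{L-1}=0$. Then, for every $b>0$,*
$$\lim_{d\to\infty}D_d(b)=\mathcal D(b).$$

The last activation may have any linear component. In particular, for $L=1$ the theorem covers every odd activation. When the first hidden layer is wide, the assumption on its activation can be relaxed.

**Theorem 2.** *Suppose that one of the following holds:*

- *$L=1$ and $\phi_1$ is arbitrary;*
- *$L\ge2$, the activations are odd, and $\mu_\ell=0$ for $2\le\ell\le L-1$.*

*For all $b,\epsilon>0$ there is $\gamma_*$, depending only on $b$, $\epsilon$ and the activations, such that $\gamma_1\ge\gamma_*$ implies*
$$\limsup_{d\to\infty}|D_d(b)-\mathcal D(b)|\le\epsilon .$$

This includes ReLU with one hidden layer and $\tanh$ with two, after normalization.

**Corollary 1.** *Let $L=1$, $\Sigma=I$ and $F=F_1\not\equiv0$. For $\vartheta>0$, let $\beta_\vartheta(A)$ maximize $AF(1-4^{-\beta})-\vartheta\beta$ over $\beta\ge0$. The equation $\mathbb E\beta_\vartheta(A_1)=b$ has a solution $\vartheta$. The optimal allocation is $\beta_\vartheta(A_1)$, it is unique up to null sets, and*
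$$\mathcal D(b)=F(1)-\mathbb E\big[A_1F(1-4^{-\beta_\vartheta(A_1)})\big].$$
*Moreover, $\beta_\vartheta$ takes no value in $(0,1.37)$. At $b=1$ it vanishes with probability greater than $0.27$.*

**Remark 1.** The linear part of a one-hidden-layer network is a single vector, and storing it costs $o(n)$ bits. A neuron that receives no bits therefore loses only its nonlinear part. The existence of a smallest useful bit-width resembles the empirical finding of Dettmers and Zettlemoyer (2023) that, at fixed memory, precision should not be lowered indefinitely.

**Remark 2.** The lower bound persists if a last layer with $O(d)$ real coefficients is retrained on unlimited data after compression. The retrained network is the projection of $f$ onto an $O(d)$-dimensional space known to the decoder. A further $O(d\log d)$ bits specify it with error $o(1)$, and $\mathcal D$ is continuous by Lemma 1 below.

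## 5 Our approach and contributions

Given the message, draw two independent networks $f,f'$ from the posterior. The best decoder has error $\mathbb E\|f\|^2-\mathbb E\langle f,f'\rangle$. Each network is typical by itself, but their joint law is chosen by the encoder.

We first compute $\langle f,f'\rangle$ for every pair of typical networks. Each network is expanded into tensors indexed by trees. If two trees differ, some partition of their leaves gives one tensor rank $O(d)$ and the other operator norm nearly $O(1/d)$. Each of these facts concerns a single network, so the two tensors are almost orthogonal under every coupling. This step draws on contraction estimates for Wiener chaos (Nualart and Peccati, 2005), operator bounds for graph sums (Mingo and Speicher, 2012), and the fact that a tree is determined by its splits (Buneman, 1971).

We then give the decoder a very noisy copy of the weights, a device familiar from Bayesian inference (Montanari, 2008; El Alaoui and Montanari, 2022). It costs $o(n)$ bits, and we show that it allows every weight matrix to be replaced by its posterior mean. A spectral inequality then shows that describing neurons jointly gains nothing over describing them separately. The function $\mathcal D$ need not be convex, so the rate must be controlled with high probability. For this we use information densities, as in Han (2003).

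The matching code simulates a Gaussian channel on each weight by rejection sampling. This follows Harsha et al. (2010); Havasi et al. (2019) applied the idea to networks.

## 6 Examples

### 6.1 One bit per weight

Take $L=1$, $\Sigma=I$ and $\phi=\mathrm{He}_3/\sqrt6$, so that $F(t)=t^3$. Two independent Gaussian rows with the same signs have inner product tending to $2/\pi$, which gives the first line below. The other two lines are errors of allocations in (2).

| Scheme | Limiting error |
|---|---|
| Store $\operatorname{sign}(W_1)$ and $a$, and decode optimally | $1-(2/\pi)^3\approx0.74$ |
| Vector-quantize every neuron at one bit per weight | $1-(3/4)^3\approx0.58$ |
| Give two bits per weight to the half of the neurons with largest $\lvert a_i\rvert$ | $\approx1-0.929\,(15/16)^3<0.24$ |

Thus taking signs has more than three times the optimal error $\mathcal D(1)$.

### 6.2 Depth

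Take $L\ge2$, $\Sigma=I$, all widths equal to $d$, and all $\mu_\ell=0$. Put $m_\ell=\mathbb E\kappa_\ell$. By (1) and Jensen's inequality,
$$\kappa_\ell\le m_{\ell-1}^3,\qquad m_\ell\le1-4^{-\mathbb E\beta_\ell}.$$
Some layer $\ell\le\lceil L/2\rceil$ has $\mathbb E\beta_\ell\le2b$. Hence
$$1-\mathcal D(b)\le(1-16^{-b})^{3^{\lfloor L/2\rfloor}} .$$
At a fixed rate, the fraction of the network that any code retains decays doubly exponentially with depth.

The same inequalities give $1-\mathcal D(b)\le(1-4^{-Lb})^3=O(b^3)$ as $b\to0$. Since $\mathcal D(b)\to0$ as $b\to\infty$, the function $\mathcal D$ is not convex.

## 7 Conclusion and Future Works

We have found the optimal error of compressing a Random Features model at every rate, together with the structure of optimal bit allocations.

Two limitations remain. First, the formula does not cover inner activations with a linear component, except in the wide first layer of Theorem 2. In particular, it does not cover $\tanh$ with three or more hidden layers. There the products $W_{\ell+1}W_\ell$ must be described jointly with their factors, and we do not expect a scalar answer. Second, our codes use exponentially large codebooks, and we do not address efficient encoding.

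## A Scheme of the proof of Theorems 1 and 2

We reduce both theorems to a model with polynomial activations, in which the linear components are replaced by independent skip connections. Standard Gaussian estimates, including bounds on extreme singular values and the Hanson–Wright and Bernstein inequalities, are taken from Vershynin (2018).

### A.1 The skip model

Let $\psi_1,\dots,\psi_L$ be polynomials whose Hermite expansions contain only degrees at least three. If $L\ge2$, assume that they are odd. Assume that $\lambda_\ell+F_{\ell-1}(1)=1$ for $\ell\ge2$, where only $\lambda_2$ may be nonzero. Given $\omega_0,\dots,\omega_L\ge0$, define
$$h^{(\ell)}=W_\ell x^{(\ell-1)}+\sqrt{\lambda_\ell}\,Bx,\qquad x^{(\ell)}=\psi_\ell(h^{(\ell)}),\qquad f=\sum_{\ell=0}^L\sqrt{\omega_\ell}\,a_\ell^\top x^{(\ell)} .\tag{3}$$
Here $B\in\mathbb R^{d_2\times d}$ has $\mathcal N(0,1/d)$ entries, $a_\ell\sim\mathcal N(0,I/d_\ell)$, and all parameters are independent. The matrix $B$ is absent unless $\lambda_2>0$. Let $p_B$ be the limit of its number of entries divided by $n$, so that $p_B\le1/\gamma_1$.

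In both the original model and (3), each preactivation is Gaussian given $x$ and the lower layers. By induction, all moments of the preactivations and of $f(x)$ are bounded in $d$. We use the resulting uniform integrability without further comment. In the skip model,
$$\mathbb E\|f\|^2\to\omega_0+\sum_{\ell\ge1}\omega_\ell F_\ell(1).\tag{4}$$

**Proposition 1.** *In the skip model, for every $b>0$:*

*(a) $\liminf_dD_d(b)\ge\mathcal D(b)$.*

*(b) If $t>0$ and $b'>b+tp_B$, then $\limsup_dD_d(b')\le\mathcal D(b)+C4^{-t}$, where $C$ depends only on the $\psi_\ell$ and the $\omega_\ell$.*

Proposition 1 is proved in Appendix C, using Appendix B.

### A.2 Reduction to the skip model

**Lemma 1.** *We have $\mathcal D(b)\le\mathcal D((1-\eta)b)\le\mathcal D(b)+w(\eta)$, where $w$ depends only on the activations and $w(\eta)\to0$ as $\eta\to0$. If the Hermite series of the activations are truncated at degree $K$ and renormalized, then the corresponding functions $\mathcal D$ converge to the original one as $K\to\infty$, uniformly in $b$ and in the widths.*

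*Proof.* For $y\in[0,1]$ we have $y^{1-\eta}\le y+\eta$. Replacing $\beta$ by $(1-\eta)\beta$ therefore changes each factor $1-4^{-\beta_\ell}$ by at most $\eta$. All $q_\ell$ lie in $[0,1]$, where $F_\ell$ is uniformly continuous, and $\mathbb E\sigma=1$. Induction in (1) shows that the changes in $q_\ell$ and $\kappa_\ell$ are uniformly small. The second claim follows by the same induction, since the truncated $F_\ell$ converge uniformly on $[0,1]$. ∎

If two random functions $f,\tilde f$ are defined on one probability space, their values of $\sqrt{D_d(b)}$ differ by at most $(\mathbb E\|f-\tilde f\|^2)^{1/2}$. It therefore suffices to construct couplings.

We use the usual correlation recursion (Poole et al., 2016). Suppose that in some layer the pairs of preactivations of two networks are conditionally i.i.d. centered Gaussians, with variances $1+o_P(1)$ and covariance $t$. Suppose also that the networks share the next weight matrix. By the law of large numbers, the next layer has variances $1+o_P(1)$ and covariance $\sum_kc_k\tilde c_kt^k+o_P(1)$, where $c_k,\tilde c_k$ are the Hermite coefficients of the two activations. The output counts as a layer.

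**Step 1: polynomial activations.** Keep the weights and truncate the activations as in Lemma 1. By the recursion, $\lim_d\mathbb E\|f-\tilde f\|^2$ tends to zero as $K\to\infty$, uniformly in the widths. Truncation preserves the hypotheses of both theorems. We may thus assume that all activations are polynomials.

**Step 2: the first layer.** This step is needed only in Theorem 2, when $L\ge2$ and $\mu_1\ne0$. Let $\gamma_1\ge16$ and $\varrho=\sqrt{d_1/d}$. Write $W_1=HR$, where $H^\top H=I$ and $R=(W_1^\top W_1)^{1/2}$. With probability tending to one, $\|R-\varrho I\|\le2$. Take an independent copy $W_2^*$ of $W_2$ and put
$$B=\varrho\,W_2H,\qquad \tilde W_2=W_2(I-HH^\top)+W_2^*HH^\top .$$
Then $W_1,\tilde W_2,B$ are independent and have the laws required in (3). With $u=\psi_1(W_1x)$ and $\tilde h^{(2)}=\tilde W_2u+\mu_1Bx$,
$$h^{(2)}-\tilde h^{(2)}=(W_2-W_2^*)HH^\top u+\mu_1W_2H(R-\varrho I)x .\tag{5}$$

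The component of $W_1^\top u$ along $x$ has squared norm $\big(\sum_ih^{(1)}_i\psi_1(h^{(1)}_i)\big)^2/\|x\|^2$. This is $o_P(d)$, because $\mathbb Eg\psi_1(g)=0$. The orthogonal component is conditionally Gaussian, with squared norm $(F_1(1)+o_P(1))d_1$. Thus $\|H^\top u\|^2=\|R^{-1}W_1^\top u\|^2\le Cd$ with probability tending to one, for an absolute constant $C$.

Given $W_1$ and $x$, each entry of (5) therefore has variance $O(1/\gamma_1)$. By the correlation recursion, replacing $h^{(2)}$ by $\tilde h^{(2)}$ changes $f$ by a limiting mean square that tends to zero as $\gamma_1\to\infty$.

**Step 3: the last layer.** Suppose that $\phi_L$ is odd, so that $f=a^\top\psi_L(h^{(L)})+\mu_La^\top h^{(L)}$. Let $\bar a=a/\|a\|$, take an independent copy $W_L^*$, and put
$$a_L=a,\qquad a_{L-1}=W_L^\top\bar a,\qquad \tilde W_L=(I-\bar a\bar a^\top)W_L+\bar a\bar a^\top W_L^* .$$
If $L=2$ and $B$ is present, treat it in the same way, with $a_0=B^\top\bar a$. The new parameters are independent and have the required laws. Since $\|a\|\to1$, the term $\mu_La^\top h^{(L)}$ becomes the terms with $\ell<L$ in (3). The signs of $\mu_1$ and $\mu_L$ are absorbed into the Gaussian parameters.

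Let $\tilde h$ be the last preactivation computed with the resampled matrices. Given $a$, $x$ and the lower layers, both $h^{(L)}$ and $\tilde h$ have covariance $vI$ with $v\to1$ in probability. Their cross-covariance is $v(I-\bar a\bar a^\top)$. Let $c_k(v)$ be the Hermite coefficients of $\psi_L(\sqrt v\,\cdot)$. The conditional mean square of $a^\top\psi_L(h^{(L)})-a^\top\psi_L(\tilde h)$ equals
$$2\sum_{k\ge1}c_k(v)^2\Big(\|a\|^2-\sum_{i,j}a_ia_j(\delta_{ij}-\bar a_i\bar a_j)^k\Big).$$
The term $k=1$ tends to zero because $c_1(1)=0$. For $k\ge2$ the bracket is $O(\max_ia_i^2)$. So $f$ is within $o(1)$ of a skip model.

**Step 4: one hidden layer with an arbitrary activation.** Write $f=f_2+f_3$, where $f_3=a^\top\psi_1(W_1x)$ is a skip model and $f_2$ is a polynomial of degree at most two. Let $\Pi$ be the projection onto the orthogonal complement of these polynomials. Lemma 4 below gives $\Pi f=\Pi f_3=f_3+o(1)$. Applying $\Pi$ to a codebook shows that the optimal error for $f$ is at least that for $f_3$, up to $o(1)$.

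Conversely, $f_2$ lies in a fixed space of dimension at most $d^2$ and has bounded fourth moment. A net of a large ball encodes it with error $\epsilon$ using $C_\epsilon d^2$ bits. This adds $C_\epsilon/\gamma_1$ to the rate.

**Conclusion.** In Theorem 1 only Steps 1 and 3 are used, and $p_B=0$. Apply Proposition 1(a) at rate $b$, and Proposition 1(b) with rates $(1-\eta)b<b$. Let $t\to\infty$ and $\eta\to0$, using Lemma 1. For Theorem 2, first fix $K$, $t$ and $\eta$ according to $\epsilon$. Then take $\gamma_1$ so large that the error of Step 2 is small and the additional rates total less than $\eta b$. ∎

## B Gaussian Equivalence for pairs of networks

We work in the skip model, with parameters $\theta=(W,B,a_0,\dots,a_L)$. Put $\delta=d^{-1/2}$. We write $X\prec Y$, or $X=\tilde O(Y)$, if $|X|\le C(\log d)^CY$ for a constant $C$ depending only on the model.

For tuples $X,X'$ of matrices with the shapes of $W_1,\dots,W_L$, define
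$$K_0=\Sigma,\qquad K_\ell(X,X')=F_\ell\big[\lambda_\ell I+X_\ell K_{\ell-1}(X,X')X_\ell'^\top\big].\tag{6}$$

**Theorem 3.** *There are sets $\mathcal G$ of parameters with $\mathbb P(\theta\in\mathcal G)\to1$ such that, uniformly over all $\theta,\theta'\in\mathcal G$ with the same $B$,*
$$\langle f_\theta,f_{\theta'}\rangle=\sum_{\ell=0}^L\omega_\ell\,a_\ell^\top K_\ell(W,W')a'_\ell+\tilde O(\delta).$$

We will often use the following estimate. Let $F$ be a polynomial with no terms of degree below three, and let $\|X\|,\|X'\|=O(1)$. On bounded sets, $|F(s)-F(s')|\le C(s^2+s'^2)|s-s'|$. Therefore
$$\max_i\sum_j|F(X_{ij})-F(X'_{ij})|\le C\|X-X'\|_{\max}.\tag{7}$$
The same holds for column sums, and hence $\|F[X]-F[X']\|\le C\|X-X'\|_{\max}$.

### B.1 Tree tensors

Write $x=\Sigma^{1/2}z$ with $z$ standard Gaussian. Number all hidden neurons together, and let $\ell(p)$ be the layer of neuron $p$. Treat $f$ as the preactivation of one more neuron $o$. Then (3) reads
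$$h_i=\xi_i^\top z+\sum_pP_{ip}\,\psi_{\ell(p)}(h_p).$$
The nonzero $\xi_i^\top$ are the rows of $W_1\Sigma^{1/2}$, $\sqrt{\lambda_2}B\Sigma^{1/2}$ and $\sqrt{\omega_0}a_0^\top\Sigma^{1/2}$. The nonzero blocks of $P$ are $W_2,\dots,W_L$ and the rows $\sqrt{\omega_\ell}a_\ell^\top$, $\ell\ge1$. With probability tending to one,
$$\|(\xi_i)_i\|+\|P\|=O(1),\qquad \|P\|_{\max}+\|B\Sigma B^\top-I\|_{\max}+\|B\Sigma W_1^\top\|_{\max}\prec\delta .\tag{8}$$
We assume (8) throughout this appendix, omitting the terms with $B$ if it is absent.

Consider finite rooted trees with ordered children, in which the number of children of every non-leaf vertex is a Hermite degree occurring in some $\psi_\ell$. For such a tree $\tau$, define a tensor $T_i^\tau$ with one leg in $\mathbb R^d$ for each leaf. For the one-leaf tree, $T_i^\tau=\xi_i$. If the root has subtrees $\tau_1,\dots,\tau_k$, then
$$T_i^\tau=\sum_pP_{ip}\,c_{\ell(p),k}\;T_p^{\tau_1}\otimes\dots\otimes T_p^{\tau_k}.\tag{9}$$
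Trees of height greater than $L$ give zero, so only finitely many trees matter.

A *subtree* consists of a vertex and all its descendants. A *bundle* is the set of leaves below a nonempty set of children of one vertex.

Color each leaf red or blue, and call a subtree *mixed* if it has both colors. View $T_i^\tau$ as a matrix with rows indexed by the red legs and columns by the blue legs. Define
$$\operatorname{top}(\tau)=\max_i\|T_i^\tau\|,\qquad \operatorname{row}(\tau)=\Big\|\sum_iT_i^\tau T_i^{\tau\top}\Big\|^{1/2},\qquad \operatorname{col}(\tau)=\Big\|\sum_iT_i^{\tau\top}T_i^\tau\Big\|^{1/2}.$$

**Lemma 2.** *For every colored tree $\tau$:*

*(a) $\operatorname{row}(\tau)=O(1)$ if $\tau$ has a red leaf, and $\operatorname{col}(\tau)=O(1)$ if it has a blue leaf. In all cases $\operatorname{top}(\tau)=O(1)$.*

*(b) If $\tau$ is mixed, then $\operatorname{top}(\tau)\prec\delta$.*

*(c) If $\tau$ is mixed and its red leaves do not form a bundle, then $\operatorname{row}(\tau)\prec\delta$. The same holds for blue leaves and $\operatorname{col}(\tau)$.*

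*(d) If $\tau$ is mixed and neither color forms a bundle, then $\operatorname{top}(\tau)\prec\delta^2$.*

*Proof.* For any ordering of the subtrees $\tau_1,\dots,\tau_k$ at the root, we claim that
$$\operatorname{row}(\tau)\le C\operatorname{row}(\tau_1)\prod_{s\ge2}\operatorname{top}(\tau_s),\tag{10}$$
$$\operatorname{top}(\tau)\prec\delta\,\operatorname{row}(\tau_1)\operatorname{col}(\tau_2)\prod_{s\ge3}\operatorname{top}(\tau_s).\tag{11}$$
For (10), note that $\operatorname{row}(\tau)$ is the norm of the block row $(T_i^\tau)_i$. The sum in (9) multiplies a block row by a matrix of bounded norm. It remains to use
$$\sum_pX_pX_p^\top\otimes Y_pY_p^\top\preceq\max_p\|Y_p\|^2\sum_pX_pX_p^\top\otimes I.$$
The same argument gives (10) for $\operatorname{col}$. For (11), write $\sum_pu_pX_p\otimes Y_p\otimes Z_p$ as the block row $(X_p\otimes I\otimes I)_p$ times the block column $(u_pI\otimes Y_p\otimes Z_p)_p$, and use $\|P\|_{\max}\prec\delta$.

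(a) This follows by induction from (8) and (10), since $\operatorname{top}\le\min(\operatorname{row},\operatorname{col})$.

(b) Among two or more subtrees that together contain both colors, one can choose a subtree with a red leaf and a different subtree with a blue leaf. Apply (11) and (a).

(c) Some subtree $\tau_1$ at the root is mixed, since otherwise the red leaves form a bundle. If another subtree has a red leaf, put that subtree first in (10) and apply (b) to $\tau_1$. Otherwise all red leaves lie in $\tau_1$, and (10) gives the claim by induction.

(d) Again some subtree at the root is mixed, and there are at least two others. If the others together contain both colors, choose $\tau_1,\tau_2$ among them as in (b). The mixed subtree then contributes a second factor $\delta$ in (11). Otherwise, by symmetry, the others are all blue. Take $\tau_1$ to be the mixed subtree. Part (c) gives $\operatorname{row}(\tau_1)\prec\delta$, and (11) completes the proof. ∎

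Coloring all leaves red shows that every $T_i^\tau$ has Frobenius norm $O(1)$. It also shows that the matrix with these tensors as columns has operator norm $O(1)$.

**Lemma 3.** *Let $T,T'$ be the tensors of two networks satisfying (8). Identify the leaves of $\tau$ and $\tau'$ by a bijection that is not induced by an isomorphism of unordered rooted trees. Then $\langle T_i^\tau,T_j'^{\tau'}\rangle\prec\delta$ for all $i,j$.*

*Proof.* If $L=1$, the relevant trees are single leaves and stars, and no such bijection exists. So assume that every non-leaf vertex has an odd number of children. Then every subtree has an odd number of leaves.

Let $\mathcal S(\tau)$ be the family of bundles and their complements. We first show that it determines the rooted tree. Say that two sets *cross* if all four intersections of them and their complements are nonempty. The leaf set of a subtree and a bundle are always nested or disjoint. Hence the leaf set of a subtree crosses no member of $\mathcal S(\tau)$.

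Conversely, take a bundle formed by $j$ of the $k$ children of a vertex. If $j=1$ or $j=k$, it is the leaf set of a subtree. If the vertex is the root and $j=k-1$, its complement is the leaf set of a subtree. In every other case, it is crossed by the bundle formed by one child inside it and one child outside it.

The total number of leaves is odd. It follows that the leaf sets of proper subtrees are exactly the proper subsets in $\mathcal S(\tau)$ that have odd size and cross no member. These sets determine the rooted tree.

Therefore $\mathcal S(\tau)\ne\mathcal S(\tau')$. By symmetry, assume that some bundle of $\tau$ is not in $\mathcal S(\tau')$. Color it red and the other leaves blue. In (9), sum last over the neuron $p$ attached to the vertex defining this bundle. This writes $T_i^\tau$ as a sum of $O(d)$ matrices of rank one, so its nuclear norm is $O(\sqrt d)$. Lemma 2(d) gives $\|T_j'^{\tau'}\|\prec\delta^2$. The inner product is at most the product of these two norms. ∎

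### B.2 Expansion of the network

For a tensor $t$, let $\mathcal I(t)=\sum t_{i_1\dots i_m}:\!z_{i_1}\cdots z_{i_m}\!:$ be its Wick polynomial. The Wick product is defined by $\mathcal I(t)\diamond\mathcal I(s)=\mathcal I(t\otimes s)$. We use three standard facts (Janson, 1997, Chapters 3 and 5).

- The product $\mathcal I(t)\mathcal I(s)$ is the sum, over all partial matchings of the legs of $t$ with those of $s$, of $\mathcal I$ applied to the contracted tensor.
- The inner product $\langle\mathcal I(t),\mathcal I(s)\rangle$ is the sum of the contractions over all perfect matchings.
- On polynomials of bounded degree, all $L^r$ norms with $2\le r<\infty$ are equivalent, with constants independent of $d$.

Let $\tau!$ be the product, over the vertices of $\tau$, of the factorials of their numbers of children. Put $y_i=\sum_\tau\mathcal I(T_i^\tau)/\sqrt{\tau!}$. By (9),
$$y_i=\xi_i^\top z+\sum_pP_{ip}\sum_{k\ge3}c_{\ell(p),k}\frac{y_p^{\diamond k}}{\sqrt{k!}} .\tag{12}$$

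For two networks, set $C_{ij}=\sum_\tau\langle T_i^\tau,T_j'^\tau\rangle$. Expand $\langle y_i,y'_j\rangle$ over pairs of trees and bijections of their leaves. By Lemma 3, only isomorphisms contribute more than $\tilde O(\delta)$. For fixed $\tau$, the pairs consisting of a tree $\tau'$ and an isomorphism correspond to the $\tau!$ ways of reordering children. By the symmetry of (9), each contributes $\langle T_i^\tau,T_j'^\tau\rangle/\tau!$. Hence
$$\langle y_i,y_j'\rangle=C_{ij}+\tilde O(\delta).\tag{13}$$
Summing the inner products of (9) over trees gives the exact recursion
$$C_{ij}=\xi_i^\top\xi_j'+\sum_{p,q}P_{ip}P'_{jq}\sum_{k\ge3}c_{\ell(p),k}\,c_{\ell(q),k}\,C_{pq}^k .\tag{14}$$

**Lemma 4.** *With probability tending to one, $\|h_i-y_i\|\prec\delta$ for all neurons, including $o$.*

*Proof.* Take $\theta'=\theta$ in (14). The matrix $C$ has bounded operator norm, and the incoming weights of a neuron are independent of the lower layers. The Hanson–Wright inequality, (7) and the relation $\lambda_\ell+F_{\ell-1}(1)=1$ give, by induction on layers, $C_{pp}=1+\tilde O(\delta)$ for all hidden neurons with probability tending to one. By (13), $\|y_p\|^2=1+\tilde O(\delta)$.

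Fix a hidden neuron and write $y=y_p$. Expand $y\cdot y^{\diamond k}$ into products $\mathcal I(t)\mathcal I(t_1\otimes\dots\otimes t_k)$ of tree tensors, and apply the product formula. There are three kinds of matchings.

- The empty matchings sum to $y^{\diamond(k+1)}$.
- The matchings that pair all legs of $t$ with all legs of one $t_s$ sum to $k\|y\|^2y^{\diamond(k-1)}$.
- In any other matching, choose a factor $t_s$ with a matched leg. The legs joining $t$ to $t_s$ form a nonempty proper subset of the legs of at least one of them. By Lemma 2(b), contracting these legs gives a tensor of Frobenius norm $\tilde O(\delta)$. Contracting with each remaining factor multiplies this bound by $O(1)$.

Thus $y^{\diamond(k+1)}=y\cdot y^{\diamond k}-ky^{\diamond(k-1)}+\tilde O(\delta)$ in $L^2$. This is the Hermite recursion. Induction on $k$, with Hölder's inequality and the equivalence of norms, gives $\|y^{\diamond k}-\mathrm{He}_k(y)\|\prec\delta$.

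Now induct on layers, starting from $h_i=y_i$ in the first layer. By (12), $h_i-y_i=\sum_pP_{ip}E_p$, where
$$E_p=\sum_{k\ge3}\frac{c_{\ell(p),k}}{\sqrt{k!}}\big(\mathrm{He}_k(h_p)-y_p^{\diamond k}\big).$$
The induction hypothesis and the equivalence of norms give $\|E_p\|\prec\delta$. The coefficients $P_{ip}$ are independent centered Gaussians of variance $O(1/d)$, and they are independent of these $E_p$. So $h_i-y_i$ is conditionally a Gaussian vector in $L^2$ with mean squared norm $\tilde O(\delta^2)$. A Gaussian tail bound and a union bound over $i$ complete the induction. ∎

### B.3 Proof of Theorem 3

Let $\mathcal G$ be the set on which (8) and the conclusion of Lemma 4 hold. For $\theta,\theta'\in\mathcal G$, equation (13) gives $\langle f_\theta,f_{\theta'}\rangle=C_{oo}+\tilde O(\delta)$.

Let $C^{\ell m}$ be the block of $C$ between hidden layer $\ell$ of $\theta$ and hidden layer $m$ of $\theta'$. All these blocks have bounded operator norm.

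Suppose first that $\ell\ne m$. The first term of (14) is zero, or a multiple of an entry of $B\Sigma W_1^\top$ or $B\Sigma W_1'^\top$. Since $B$ is shared, (8) bounds it by $\tilde O(\delta)$. Induction using (7) gives $\|C^{\ell m}\|_{\max}\prec\delta$. By (7) again, these blocks contribute $\tilde O(\delta)$ to $C_{oo}$.

For equal layers, $C^{11}=W_1\Sigma W_1'^\top$, and for $\ell\ge2$,
$$C^{\ell\ell}=\lambda_\ell B\Sigma B^\top+W_\ell F_{\ell-1}[C^{\ell-1,\ell-1}]W_\ell'^\top .$$
By (7), (8) and induction, $\|F_\ell[C^{\ell\ell}]-K_\ell(W,W')\|\prec\delta$. Substituting into (14) with $i=j=o$ proves the theorem. ∎

## C Rate–Distortion Derivations

### C.1 The lower bound

We prove Proposition 1(a). Fix a codebook of size at most $2^{bn}$, and let $M$ be the index of the codeword nearest to $f$. Reveal $S=(B,a_0,\dots,a_L)$ to the decoder. Note that $S$ is independent of $W$.

Let $W'$ be a conditionally independent copy of $W$ given $(M,S)$, and let $f'$ be the network with parameters $(W',S)$. The error of the code is at least
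$$\mathbb E\big\|f-\mathbb E[f\mid M,S]\big\|^2=\mathbb E\|f\|^2-\mathbb E\langle f,f'\rangle .\tag{15}$$

Choose $C_0$ so that $\mathbb P(\|W_\ell\|>C_0)\le e^{-d}$. Put $V_\ell=W_\ell\mathbf 1\{\|W_\ell\|\le C_0\}$, define $V'$ in the same way, and write
$$\Phi(X,X')=\sum_{\ell=0}^L\omega_\ell\,a_\ell^\top K_\ell(X,X')a_\ell .$$
Both networks have the law of the skip model, so both lie in $\mathcal G$ with probability tending to one. By Theorem 3,
$$\mathbb E\langle f,f'\rangle=\mathbb E\Phi(V,V')+o(1).\tag{16}$$

**Step 1: passing to posterior means.** Let $\varepsilon=d^{-1/4}$ and $Y_\ell=\varepsilon V_\ell+Z_\ell$, where $Z_\ell$ is a fresh matrix with the law of $W_\ell$. Let $\mathcal F_k$ be generated by $M,S,Y_1,\dots,Y_k$, and put $V^{[k]}=\mathbb E[V\mid\mathcal F_k]$. Define the primed objects in the same way, with independent noise $Z'$.

Let $X'$ be any tuple of matrices of bounded norm that is a function of $(M,S,W',Z')$. We claim that
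$$\mathbb E\big\|K_\ell(V,X')-K_\ell(V^{[k]},X')\big\|\to0\qquad\text{for all }k\ge\ell .\tag{17}$$
This is trivial for $\ell=0$. Assume it for $\ell-1$, and put $R=K_{\ell-1}(V^{[\ell-1]},X')X_\ell'^\top$. By the induction hypothesis, the two matrices to which $F_\ell$ is applied in (6) are $\lambda_\ell I+V_\ell R$ and $\lambda_\ell I+V_\ell^{[k]}R$, up to errors of expected norm $o(1)$.

The matrix $R$ has bounded norm, is independent of $Z_\ell$, and is determined by $\mathcal F_k$ and $(W',Z')$. Since $Y_\ell$ is $\mathcal F_k$-measurable,
$$(V_\ell-V_\ell^{[k]})R=-\varepsilon^{-1}\big(Z_\ell R-\mathbb E[Z_\ell R\mid\mathcal F_k,W',Z']\big).$$
Here we used that $(W',Z')$ and $(W,Z)$ are independent given $(M,S)$. Given $R$, the entries of $Z_\ell R$ are Gaussian with variance $O(1/d)$. By Jensen's inequality,
$$\mathbb E\|(V_\ell-V_\ell^{[k]})R\|_{\max}\le2\varepsilon^{-1}\mathbb E\|Z_\ell R\|_{\max}=O\big(d^{-1/4}\sqrt{\log d}\big).$$
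Now (7) proves (17).

Write $\mathcal F=\mathcal F_L$ and $\hat W=V^{[L]}$. Apply (17) with $X'=V'$. Then exchange the roles of the two copies and apply it again, with $\hat W$ as the fixed argument. This gives $\mathbb E\Phi(V,V')=\mathbb E\Phi(\hat W,\hat W')+o(1)$.

By the Schur product theorem and induction in (6), the matrix
$$\begin{pmatrix}K_\ell(X,X)&K_\ell(X,X')\\K_\ell(X',X)&K_\ell(X',X')\end{pmatrix}$$
is positive semidefinite. Hence $2\Phi(X,X')\le\Phi(X,X)+\Phi(X',X')$, and (16) yields
$$\mathbb E\langle f,f'\rangle\le\mathbb E\Phi(\hat W,\hat W)+o(1).\tag{18}$$

**Step 2: diagonal domination.** Put $\Delta_0=\Sigma$ and
$$Q_\ell=\lambda_\ell I+\hat W_\ell\Delta_{\ell-1}\hat W_\ell^\top,\qquad \Delta_\ell=\operatorname{diag}(\Delta_{\ell,i}),\qquad \Delta_{\ell,i}=\sum_j|F_\ell((Q_\ell)_{ij})| .$$
By (7), all these matrices have bounded norm. The Schur product theorem shows that $0\preceq X\preceq X'$ implies $F_\ell[X]\preceq F_\ell[X']$. Also, a symmetric matrix is dominated by the diagonal matrix of its absolute row sums. By induction,
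$$K_\ell(\hat W,\hat W)\preceq F_\ell[Q_\ell]\preceq\Delta_\ell .\tag{19}$$

**Step 3: a label of small entropy.** Round every entry of $Q_1,\dots,Q_L$ toward zero to a multiple of $\varepsilon$, and call the result $\Lambda$. This label is $\mathcal F$-measurable. Since $\|Q_\ell\|_F^2=O(d)$, it has $O(d^{3/2})$ nonzero entries. It therefore takes at most $2^N$ values, with $N=O(d^{3/2}\log d)$. By (7), each $\Delta_{\ell,i}$ varies by $O(\varepsilon)$ when $\Lambda$ is fixed.

Diagonalize $\bar Q_\ell=\mathbb E[Q_\ell\mid\Lambda]=O_\ell\operatorname{diag}(\bar q_{\ell,j})O_\ell^\top$, with $O_\ell$ orthogonal and determined by $\Lambda$. The eigenvalues are nonnegative and bounded. We drop the index $\ell$ when it is clear. For $k\ge3$, Jensen's inequality gives
$$\sum_j|\bar Q_{ij}|^k\le\big((\bar Q^2)_{ii}\big)^{k/2}=\Big(\sum_jO_{ij}^2\bar q_j^2\Big)^{k/2}\le\sum_jO_{ij}^2\bar q_j^k .$$
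Since $\|Q-\bar Q\|_{\max}\le2\varepsilon$, it follows from (7) that
$$\Delta_{\ell,i}\le\sum_jO_{ij}^2F_\ell(\bar q_{\ell,j})+O(\varepsilon).\tag{20}$$

For $j\le d_\ell$ and $c\le d_{\ell-1}$, define
$$\begin{aligned}r_{jc}&=d_{\ell-1}\,\mathbb E\big[(O^\top\hat W_\ell)_{jc}^2\mid\Lambda\big],\\ s_{jc}&=d_{\ell-1}\,\mathbb E\big[(O^\top(W_\ell-\hat W_\ell))_{jc}^2\mid\Lambda\big],\\ v_{jc}&=d_{\ell-1}\,\mathbb E\big[(O^\top W_\ell)_{jc}^2\mid\Lambda\big].\end{aligned}$$
The definition of $Q_\ell$ gives
$$\bar q_{\ell,j}=\lambda_\ell+\frac1{d_{\ell-1}}\sum_c\Delta_{\ell-1,c}\,r_{jc}+O(\varepsilon).\tag{21}$$

Each possible value of the label fixes $O$ and the signs of the numbers $v_{jc}-1$. For these fixed choices, consider
$$\sum_{j,c}\operatorname{sign}(v_{jc}-1)\big(d_{\ell-1}(O^\top W_\ell)_{jc}^2-1\big).$$
Under the unconditional law of $W_\ell$, this is a signed sum of independent centered $\chi^2_1$ variables. By Bernstein's inequality, its expected maximum over all label values is $O(\sqrt{nN}+N)=o(n)$. Evaluating it at the actual label gives $\mathbb E\sum_{j,c}|v_{jc}-1|=o(n)$.

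Since $\mathbb E[V_\ell-\hat W_\ell\mid\mathcal F]=0$, we also have
$$\mathbb E\sum_{j,c}|v_{jc}-r_{jc}-s_{jc}|\le2d_{\ell-1}\,\mathbb E\big[\|\hat W_\ell\|_F\|W_\ell-V_\ell\|_F\big]=o(1).$$
Consequently,
$$\mathbb E\sum_{j,c}\big(|v_{jc}-1|+|r_{jc}+s_{jc}-1|\big)=o(n).\tag{22}$$

The posterior of $W$ has a density, so $s_{jc}>0$. Set $\beta_{\ell,jc}=\max\{0,\tfrac12\log(1/s_{jc})\}$. Checking the cases $s_{jc}\le1$ and $s_{jc}>1$ separately gives
$$r_{jc}\le1-4^{-\beta_{\ell,jc}}+|r_{jc}+s_{jc}-1|,\qquad \beta_{\ell,jc}\le\tfrac12\log\frac1{s_{jc}}+|r_{jc}+s_{jc}-1| .\tag{23}$$

Define a finite version of (1) by $\kappa_{0,c}=\sigma_c$ and
$$q_{\ell,j}=\lambda_\ell+\frac1{d_{\ell-1}}\sum_c\kappa_{\ell-1,c}(1-4^{-\beta_{\ell,jc}}),\qquad \kappa_{\ell,i}=\sum_j(O_\ell)_{ij}^2F_\ell(q_{\ell,j}).\tag{24}$$
The polynomial $F_\ell$ is increasing and Lipschitz on bounded subsets of $[0,\infty)$, and the matrix $(O_{ij}^2)$ is doubly stochastic. Hence (20)–(23) give, by induction on $\ell$,
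$$\mathbb E\,\frac1{d_\ell}\sum_i(\Delta_{\ell,i}-\kappa_{\ell,i})_+\to0 .$$
The summands are bounded and $\mathbb E\sum_ia_{\ell,i}^4=O(1/d)$. By Cauchy–Schwarz, the same limit holds with weights $a_{\ell,i}^2$ in place of $1/d_\ell$. Combining this with (4), (15), (18) and (19), the error of the code is at least
$$\mathbb E\sum_{\ell\ge1}\omega_\ell\sum_ia_{\ell,i}^2\big(F_\ell(1)-\kappa_{\ell,i}\big)-o(1).\tag{25}$$

**Step 4: the rate.** Write $\mathsf p$ for densities. Let
$$\iota=\log\frac{\mathsf p(W\mid\mathcal F)}{\mathsf p(W)}=\iota_1+\iota_2,\qquad \iota_1=\log\frac1{\mathbb P(M\mid S)},\qquad \iota_2=\log\frac{\mathsf p(W\mid\mathcal F)}{\mathsf p(W\mid M,S)} .$$
Since $M$ takes at most $2^{bn}$ values, $\mathbb P(\iota_1>bn+t)\le2^{-t}$. Markov's inequality gives $\mathbb P(\iota_2<-t)\le2^{-t}$. The capacity bound for the Gaussian channel gives
$$\mathbb E\iota_2=I(W;Y\mid M,S)\le\tfrac n2\log(1+\varepsilon^2)=o(n).$$
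Together these imply $\mathbb E(\iota-bn)_+=o(n)$.

Compare the posterior of $W$ with the law under which the entries $(O_\ell^\top(W_\ell-\hat W_\ell))_{jc}$ are independent $\mathcal N(0,s_{jc}/d_{\ell-1})$. This law is determined by $\mathcal F$. Nonnegativity of relative entropy gives
$$\mathbb E[\iota\mid\Lambda]\ge\sum_{\ell,j,c}\Big(\frac12\log\frac1{s_{jc}}+\frac{v_{jc}-1}{2\ln2}\Big).$$
By Jensen's inequality, $\mathbb E(\mathbb E[\iota\mid\Lambda]-bn)_+=o(n)$. With (22) and (23), we conclude that
$$\frac1n\sum_{\ell,j,c}\beta_{\ell,jc}\le b+o_P(1).\tag{26}$$

**Step 5: extracting an allocation.** Fix a realization of $\Lambda$ and $S$. Let $I_0$ be uniform on $\{1,\dots,d\}$. For $\ell\ge1$, let $(I_\ell,J_\ell)=(i,j)$ with probability $(O_\ell)_{ij}^2/d_\ell$, independently across layers. Both indices are then uniform.

Couple $\sigma_{I_0}$ with $\sigma$, and $d_\ell a_{\ell,I_\ell}^2$ with $A_\ell$, by the monotone coupling. The $L^1$ errors of these couplings are $o_P(1)$. Using the uniform variables $U_\ell$, realize the indices of layer $\ell$ as functions of the type $T_\ell$.

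Then $\beta_\ell=\beta_{\ell,J_\ell I_{\ell-1}}$ is an allocation in the sense of Definition 1. By (26), its rate is at most $b+o_P(1)$. We have $\mathbb E[F_\ell(q_{\ell,J_\ell})\mid I_\ell=i]=\kappa_{\ell,i}$. Comparing (1) with (24) therefore gives, by induction, $q_\ell=q_{\ell,J_\ell}+o_P(1)$ uniformly in the type.

Thus the error of this allocation differs by $o_P(1)$ from the sum inside the expectation in (25). By the definition and continuity of $\mathcal D$, that nonnegative sum is at least $\mathcal D(b)-o_P(1)$. Proposition 1(a) follows from (25). ∎

### C.2 A matching code

We prove Proposition 1(b). Fix an allocation $\beta$ of rate at most $b$. Rescale all parameters $\theta_e$ of the skip model to have variance one.

**Step 1: a test channel.** Draw a standard Gaussian vector $\hat\theta$ indexed by the parameters. Give hidden neuron $i$ the type $T_i=(A_i,U_i)$. Here $A_i$ is the square of the coordinate of $\hat\theta$ corresponding to $a_{\ell,i}$, and the $U_i$ are independent uniforms.

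For the inputs, draw $d$ independent copies of $T_0$. Assign them to the coordinates so that their first components are ordered like the $\sigma_c$. The average discrepancy between these components and the $\sigma_c$ tends to zero. Let $\Omega$ consist of $\hat\theta$ and all the types.

Put $\beta_e=\beta_\ell(T_i,T_p)$ for the hidden weight from $p$ to $i$. Put $\beta_e=t$ for the entries of $B$ and of the $a_\ell$. With fresh standard Gaussians $\zeta_e$, set
$$\theta_e=\sqrt{1-4^{-\beta_e}}\;\hat\theta_e+2^{-\beta_e}\zeta_e .$$
The types do not involve the hidden-weight coordinates of $\hat\theta$. Hence $\theta$ is a standard Gaussian vector, as required. The information density is
$$\iota(\theta,\Omega)=\log\frac{\mathsf p(\theta\mid\Omega)}{\mathsf p(\theta)}=\sum_e\Big(\beta_e+\frac{\theta_e^2-\zeta_e^2}{2\ln2}\Big).$$
The average of $\beta_e$ over layer $\ell$ converges in probability to $\mathbb E\beta_\ell$. To see this, truncate $\beta_\ell$ and note that the truncated average has variance $O(1/d)$. So there is $b''<b'$ such that $\iota\le b''n$ with probability tending to one.

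**Step 2: the error of the channel.** Let $\hat f_\Omega=\mathbb E[f\mid\Omega]$, and let $f'$ be a conditionally independent copy of $f$ given $\Omega$. Then
$$\mathbb E\|f-\hat f_\Omega\|^2=\mathbb E\|f\|^2-\mathbb Ef(x)f'(x).$$
Given only the types, the pairs $(\theta_e,\theta'_e)$ belonging to $W$ and $B$ are independent Gaussian pairs with correlation $1-4^{-\beta_e}$. Condition also on $x$ and the lower layers. The pairs $(h_i,h'_i)$ in layer $\ell$ are then independent Gaussians, with variances tending to one and covariances
$$\chi_i=\lambda_\ell(1-4^{-t})\frac{\|x\|^2}d+\frac1{d_{\ell-1}}\sum_p\big(1-4^{-\beta_\ell(T_i,T_p)}\big)\,x_p^{(\ell-1)}x_p'^{(\ell-1)} .$$

Let $q^t_\ell,\kappa^t_\ell$ solve (1) with $\lambda_\ell$ replaced by $\lambda_\ell(1-4^{-t})$. We claim that $\mathbb E|\chi_i-q_\ell^t(T_i)|^2\to0$. The products in the sum are conditionally independent and have bounded moments, so they may be replaced by their conditional means. These means are $\sigma_p$ when $\ell=1$. For $\ell>1$ they are $\kappa^t_{\ell-1}(T_p)+o(1)$ in $L^2$, by induction. The law of large numbers for the types then proves the claim.

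Given the types, the output weights are independent of $W,W',B,B'$. Averaging over the signs of $\hat\theta$ removes all cross terms between different output weights. Therefore
$$\mathbb Ef(x)f'(x)\to(1-4^{-t})\Big(\omega_0+\sum_{\ell\ge1}\omega_\ell\,\mathbb E[A_\ell\kappa_\ell^t]\Big).$$
The $F_\ell$ are Lipschitz on $[0,1]$. By (4), the limit of $\mathbb E\|f-\hat f_\Omega\|^2$ is at most the error of $\beta$ plus $C4^{-t}$.

**Step 3: simulating the channel.** Draw $\lfloor2^{b'n}\rfloor$ independent copies of $\Omega$, independently of $\theta$. Examine them in order, accepting each with probability $2^{\iota-b''n}\mathbf 1\{\iota\le b''n\}$. Select the first accepted copy, or the first copy if none is accepted.

Given $\theta$, each trial succeeds with probability $2^{-b''n}\,\mathbb P(\iota\le b''n\mid\theta)$, where the last probability refers to the test channel. Since $b'>b''$, some trial succeeds with probability tending to one. The accepted copy has the law of $\Omega$ given $\theta$ and $\{\iota\le b''n\}$. So the selected pair is within $o(1)$ in total variation of the pair in Step 1.

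As codewords, take the functions $\hat f_\Omega$ of these copies, projected onto the ball of radius $R$ in $L^2$. The squared error is at most $2\|f\|^2+2R^2$, which is uniformly integrable. Its expectation therefore differs by $o(1)$ from its value under the test channel. The effect of the projection tends to zero as $R\to\infty$, uniformly in $d$.

Some realization of the codebook does at least as well as the average. Taking the infimum over $\beta$ proves Proposition 1(b). ∎

### C.3 Proof of Corollary 1

When $\Sigma=I$, we have $q_1=\mathbb E[1-4^{-\beta_1}\mid T_1]$. Replacing $\beta_1$ by $\mathbb E[\beta_1\mid T_1]$ preserves the rate. By strict concavity, it lowers the error unless the two agree almost surely. We may therefore assume that $\beta_1$ depends only on $T_1$.

A maximizer $\beta_\vartheta(A)$ exists and is at most $A/\vartheta$. The set of maximizers depends only on $A/\vartheta$. Since $F(1-4^{-\beta})$ is strictly increasing in $\beta$, maximizers are nondecreasing in this ratio and tend to infinity with it. In particular, the maximizer is unique and continuous outside a countable set of ratios.

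The variable $A_1$ has a density. By dominated convergence, $\vartheta\mapsto\mathbb E\beta_\vartheta(A_1)$ is continuous, with limits $\infty$ and $0$ at the two ends of $(0,\infty)$. Choose $\vartheta$ at which it equals $b$. Every allocation of rate at most $b$ satisfies
$$\mathbb E\big[A_1F(1-4^{-\beta_1})\big]\le\vartheta b+\mathbb E\max_{\beta\ge0}\big(A_1F(1-4^{-\beta})-\vartheta\beta\big).$$
Equality holds exactly when $\beta_1=\beta_\vartheta(A_1)$ almost surely. This proves the formula and the uniqueness.

Put $u=\beta\ln4$. The function $(1-4^{-\beta})^k/\beta$ has positive derivative when $ku>e^u-1$. For $k\ge3$ this inequality holds at $\beta=1.37$, and by convexity it holds on all of $(0,1.37]$. Thus $F(1-4^{-\beta})/\beta$ is strictly increasing there.

Write the objective as
$$\beta\,\Big(A\,\frac{F(1-4^{-\beta})}\beta-\vartheta\Big).$$
If it is nonnegative at some $\beta\in(0,1.37)$, it is strictly larger at $1.37$. If it is negative, then $\beta=0$ is better. Hence no maximizer lies in $(0,1.37)$. At $b=1$, Markov's inequality gives $\mathbb P(\beta_\vartheta(A_1)>0)\le1/1.37<0.73$. ∎
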